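# Learning Morphology – Good Is Easy, Best Is Impossible

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning of homomorphisms in the bounded error model is considered. Itai showed that learning within the minimum number of errors is NP-hard. It is shown that with two output letters it is not possible for any algorithm, whatever its running time. The minimum is uncomputable, and every algorithm can be forced to make a number of errors logarithmic in the size of the training sequence when two errors suffice. The logarithm, the two errors and the two letters are all best possible.

These bounds hold even if the images of the letters form a prefix code. If more errors are allowed, however, such homomorphisms can be learned in polynomial time. With $n$ input letters, $\binom{n+2}{2}$ errors suffice, regardless of the output alphabet and of the lengths of the examples. The algorithm extends to transducers of bounded delay whose state graph is known.

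## 1 Introduction

A morphological transformation turns a sequence of morphemes into the word that is written or spoken. A learner may see both forms of a word, but is not told which part of one produced which part of the other. This difficulty arises already for homomorphisms, which replace each letter by a fixed word.

Itai [7] studied the problem in Littlestone's bounded error model [11]. He proved that it is NP-complete to decide whether the examples seen so far leave the next answer open, even for a single output letter. For that alphabet he also gave a polynomial time student that makes at most $n$ errors, where $n$ is the number of input letters. For larger output alphabets his bound is $O(k^n)$ errors, where $k$ is the length of the longest example. He left open bounded error learning for these alphabets, and asked for natural restrictions that make learning tractable.

We strengthen both sides of this tradeoff. Our main result (Theorem 2) is that over two output letters the minimum number of errors can be neither computed nor approximated within any constant factor. Moreover, for every algorithmic student there are arbitrarily long training sequences $E$ after which two errors suffice, while the student can be forced to make $\Omega(\log\|E\|)$. Theorem 3 gives the matching upper bound. It also shows that the second output letter is necessary. For a single letter we prove, under the exponential time hypothesis, that efficient students make $\Omega(n)$ errors where none is necessary (Theorem 4).

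In the hard instances of Theorem 2, no image of a letter is a prefix of another. We show that this class can be learned in polynomial time within $\binom{n+2}{2}$ errors (Theorem 1). Thus, within one class, permitting more errors turns an unsolvable task into a polynomial one.

Uncomputability in the bounded error model is known for classes of Boolean functions constructed for the purpose. Hasrati and Ben-David [5] gave classes with no computable optimal student. Their "anytime optimal" learning is the notion of minimum used here. Delle Rose, Kozachinskiy and Steifer [3] diagonalized against all students to obtain a class that can be learned with two errors, but by no algorithm with any bounded number. We also diagonalize, but our class is given in advance, and the student can list and evaluate all of the finitely many remaining candidates.

The source of undecidability is Post's correspondence problem, which Ruohonen [12] proved undecidable for biprefix morphisms by simulating reversible machines. We need many homomorphisms, all of which agree as soon as any two do, and we construct them directly. Reversibility is obtained by the Euler tour method of Lange, McKenzie and Tapp [9]. As for efficient learning, Fraenkel and Klein [4] showed that recovering a prefix code from a text and its encoding is NP-complete for several variants of the encoding process. Our student predicts without recovering the code. Jardine et al. [8] identify transducers with a known state graph once a characteristic sample has appeared, whereas our teacher may withhold such a sample forever.

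Section 2 fixes the model. Section 3 treats homomorphisms and Section 4 transducers. Section 5 lists the remaining problems.

## 2 The Model

### 2.1 Homomorphisms

Let $\Sigma$ be an input alphabet of $n$ letters, $\Gamma$ an output alphabet, and $\wedge$ the empty word. Two words are *incomparable* if neither is a prefix of the other. The length of their longest common prefix is denoted by $\mathrm{lcp}$.

A homomorphism $h:\Sigma^*\to\Gamma^*$ is a *prefix homomorphism* if the images of the letters are nonempty and pairwise incomparable. For such an $h$, if $h(u)$ is a prefix of $h(v)$ then $u$ is a prefix of $v$.

### 2.2 Counting Errors

The teacher fixes a target $h$. In each round it presents a word $v$, the student guesses $h(v)$, and the guess is confirmed or corrected. Either way the student obtains the example $(v,h(v))$. Students are deterministic.

The bit length of a training sequence $E$ is $\|E\|$, and $V(E)$ is the set of all homomorphisms consistent with it. We call $E$ *complete* if $V(E)\neq\emptyset$ and every letter of $\Sigma$ occurs in some input of $E$. Then $V(E)$ is finite and can be listed.

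For complete $E$, let $\mathrm{opt}(E)$ be the least $b$ such that some student makes at most $b$ further errors on every continuation of $E$ consistent with a member of $V(E)$. This is the Littlestone dimension of $V(E)$. It is zero exactly when $|V(E)|=1$, so the reduction in [7] shows that testing $\mathrm{opt}(E)>0$ is NP-hard.

An *algorithmic student* is a single algorithm that computes its guess from $\Sigma$, the past examples and the current word. It must halt whenever the past examples are consistent with a prefix homomorphism. Its running time is unrestricted.

## 3 Learning Homomorphisms

We begin with the efficient student, and then show that no algorithm comes close to the best student.

### 3.1 A Polynomial Algorithm for Prefix Homomorphisms

**Theorem 1:** *Over any output alphabet, prefix homomorphisms can be learned in polynomial time within $\binom{n+2}{2}$ errors.*

As in [7], each error will yield a new linear equation. Here the equations describe the places where two outputs diverge, and the guess is assembled from pieces of earlier outputs.

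**Proof:** Append a new symbol $\dashv$ to every input and output, and put $h(\dashv)={\dashv}$. The extended $h$ is a prefix homomorphism. The unknowns are

$$x_a=|h(a)|\quad(a\in\Sigma),\qquad \lambda_{cc'}=\lambda_{c'c}=\mathrm{lcp}(h(c),h(c'))\quad(c\ne c'\text{ in }\Sigma\cup\{\dashv\}).$$

There are $n+\binom{n+1}{2}$ of them. Let $n_a(p)$ be the number of occurrences of $a$ in $p$. Since $h(c)$ and $h(c')$ are incomparable, for $p\in\Sigma^*$ we have

$$\mathrm{lcp}\big(h(pcr'),h(pc'u')\big)=\sum_a n_a(p)x_a+\lambda_{cc'}.\tag{1}$$

A *key* $\tau$ is either an ordered pair $(c,c')$ as above, with $\lambda_\tau=\lambda_{cc'}$, or the symbol $*$, with $\lambda_*=0$. Write $h_\tau(u)$ for $h(u)$ without its first $\lambda_\tau$ symbols. A *template* for $\tau$ is a pair $(u,h_\tau(u))$ with $u\in\Sigma^*{\dashv}$, where $u$ begins with $c$ if $\tau=(c,c')$.

The student stores templates and true linear equations. It maintains the following condition:

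(S) If $\lambda_{cc'}$ occurs in a stored equation, then templates for $(c,c')$ and $(c',c)$ are stored.

In the first round it guesses arbitrarily and stores the example as the template for $*$. On a later word $v$ it sets $\tau=*$ and $r=v{\dashv}$, and repeats these steps.

1. Let $(u,y)$ be the template for $\tau$. If $r=u$, write $y$ and stop.
2. Otherwise $r=pcr'$ and $u=pc'u'$ with $c\neq c'$. Consider the linear form
$$\ell=\sum_a n_a(p)x_a+\lambda_{cc'}-\lambda_\tau .$$
If $\ell$ is not a rational combination of the left sides of the stored equations, *fail* and guess arbitrarily.
3. Otherwise compute the value of $\ell$ and write that many initial symbols of $y$. Set $\tau=(c,c')$ and $r=cr'$.

We claim that whenever step 1 is reached, the text written so far, followed by $h_\tau(r)$, equals $h(v{\dashv})$. This is true initially. If $\tau\neq*$ in step 2, then $r$ and $u$ both begin with the first component of $\tau$, so $p$ begins with it too. Hence $\lambda_\tau\le|h(p)|$ in all cases, and (1) gives

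$$\ell=\mathrm{lcp}(h_\tau(r),y).\tag{2}$$

Removing $\ell$ symbols from $h_\tau(r)$ leaves $h_{(c,c')}(cr')$, which proves the claim. Likewise, removing $\ell$ symbols from $y$ leaves $h_{(c',c)}(c'u')$.

The required templates exist. We show by induction that whenever $\tau$ is a pair, templates for both of its orders are stored. If the new pair in step 3 is the old one up to order, there is nothing to prove. Otherwise $\lambda_{cc'}$ has coefficient 1 in $\ell$. It therefore occurs in a stored equation, and (S) applies.

Every iteration after the first shortens $r$. Thus the procedure terminates, and its guess is correct unless it fails.

After a failure the student obtains $h(v)$, and by the claim it knows $h_\tau(r)$. It stores equation (2). It also removes $\ell$ symbols from $h_\tau(r)$ and from $y$, and stores the resulting templates for $(c,c')$ and $(c',c)$. This preserves (S) and raises the rank of the equations. Counting the first round, the number of errors is at most

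$$1+n+\binom{n+1}{2}=\binom{n+2}{2}.$$

A round consists of $O(|v|+1)$ word comparisons and Gaussian eliminations, on integers bounded by the lengths of the examples. So the time is polynomial. □

**Example 1:** *After the examples $(ab,010)$, $(ba,100)$ and $(abba,010100)$, the equations are $\lambda_{ab}=0$ and $x_a+x_b+\lambda_{b\dashv}=3$. On $baba$ the student passes through the keys $*$, $(b,a)$ and $(b,\dashv)$, and writes $100100{\dashv}$. Its equations determine neither $x_a$ nor $x_b$.*

### 3.2 Approaching the Minimum Number of Errors

Let MINIMUM ERRORS be the following problem.

INPUT: A complete training sequence $E$ and an integer $b$.
QUESTION: Is $\mathrm{opt}(E)\le b$?

**Theorem 2:** *Let $\Gamma=\{0,1\}$.*

*(a) MINIMUM ERRORS is undecidable. In fact, for every fixed $b\ge2$, no algorithm distinguishes $\mathrm{opt}(E)=1$ from $\mathrm{opt}(E)=b$.*

*(b) For every algorithmic student $\mathcal A$ there is a constant $C$ with the following property. For every $b\ge1$ there is a complete $E$, with $\|E\|\le C^b$ and $\mathrm{opt}(E)\le2$, after which $\mathcal A$ can be forced to make $b$ errors.*

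*Both parts hold even if $E$ consists of two examples and all members of $V(E)$ are prefix homomorphisms.*

The proof uses three lemmas. The first expresses halting by permutations of prefix codes. The second builds many homomorphisms that agree on a nonempty word only if a machine halts. The third places one such system at each node of a binary tree.

Let $M$ be a deterministic Turing machine with states $Q$, initial state $q_0$, tape alphabet $\Delta$ and blank $\sqcup$, started on an empty one-way infinite tape. We assume that its head moves at every step, never falls off the left end, and visits infinitely many cells unless $M$ halts. Any machine can be effectively put in this form, using a step counter for the last condition.

Let $A$ consist of $\Delta$, two markers $\triangleright,\triangleleft$, and the pairs in $Q\times(\Delta\cup\{\triangleleft\})$. A *configuration* is a word of $\triangleright\Delta^*\triangleleft$ in which exactly one symbol, other than $\triangleright$, is paired with a state. The initial configuration is $s=\triangleright(q_0,\triangleleft)$. The machine is described by the rules

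$$\begin{aligned}
(q,a)\,t&\to a'\,(q',t) &&\text{for a right move, } t\in\Delta\cup\{\triangleleft\},\\
t\,(q,a)&\to (q',t)\,a' &&\text{for a left move, } t\in\Delta,\\
(q,\triangleleft)&\to(q,\sqcup)\,\triangleleft &&\text{for } q\in Q.
\end{aligned}$$

Call $\triangleleft$ and the symbols $(q,\triangleleft)$ *closing*. Let $C_1$ consist of the closing symbols and of all two-symbol words whose first symbol is not closing. Let $C_0$ consist of $\triangleright$ and of the words of $C_1$ that do not begin with $\triangleright$. Both are prefix codes, and both contain the two sides of every rule. Every configuration splits into blocks of either code. The blocks of $C_1$ start at the odd positions. Those of $C_0$, after $\triangleright$, start at the even positions.

Number the pairs (rule, parity) $0,\dots,m-1$. Let $\epsilon_i\in\{0,1\}$ be the parity of pair $i$, with $\epsilon_0=1$. Let $\pi_i$ be the permutation of $C_{\epsilon_i}$ that exchanges the two sides of the rule of pair $i$. Applied block by block, $\pi_i$ is an involution on configurations. Put

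$$u_0=s,\qquad u_{i+1}=\pi_{i\bmod m}(u_i).$$

**Lemma 1:** *$M$ halts if and only if $u_i=s$ for some positive multiple $i$ of $m$.*

**Proof:** Join each configuration to its successor, if it has one. Colour the edge by the rule and the parity of the position where the rule starts. Then $\pi_i$ exchanges the ends of each edge of colour $i$ and fixes all other configurations. Let $G$ be the component of $s$. Since successors are unique, the forward paths from any two vertices of $G$ meet.

If $M$ halts, all vertices of $G$ lead to its last configuration. No rule shortens a word, so $G$ is finite. The composition of $\pi_0,\dots,\pi_{m-1}$ permutes $G$, and some power of it fixes $s$.

If $M$ does not halt, the forward path from $s$ has infinitely many distinct vertices. A cycle in $G$ would be a directed cycle and would trap this path. So $G$ is an infinite tree. Suppose that $u_i=s$ for a positive multiple $i$ of $m$. Then the pairs $(u_j,\,j\bmod m)$ repeat periodically and form a finite set $O$.

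Let $(u,k)\in O$. We claim that $(u,k+1\bmod m)\in O$. This is clear if $\pi_k(u)=u$. Otherwise the walk leaves $u$ along an edge of colour $k$. A closed walk in a tree must return along the same edge, and it then arrives at $(u,k+1\bmod m)$.

Hence every visited vertex is visited with every value of $k$, and so all of its neighbours are visited. The walk covers $G$, contradicting the finiteness of $O$. □

**Lemma 2:** *Given $M$ and $K\ge2$, one can compute prefix homomorphisms $f_0,\dots,f_{K-1}$ on a common alphabet, with a distinguished letter $\sigma$, such that:*

1. *For each letter $c\ne\sigma$, the words $f_0(c),\dots,f_{K-1}(c)$ begin with distinct symbols.*
2. *If $M$ halts, one can compute a word $z$, beginning with $\sigma$, on which all the $f_j$ agree.*
3. *Let $j\ne j'$. Extend $f_j$ and $f_{j'}$ to prefix homomorphisms on a larger alphabet, so that the images of the new letters begin with new symbols. If they agree on a word $v$ that begins with $\sigma$, then $M$ halts and $z$ is a prefix of $v$.*

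**Proof:** For $y\in A^*$, let $y^{(p)}$ be $y$ with every symbol tagged by $p\bmod mK$. We slow down the sequence of Lemma 1 by setting

$$R_r=\big(u_{\lfloor r/K\rfloor}\big)^{(r)},\qquad r\ge0.$$

The input letters are $\sigma$ and the pairs $(y,p)$, where $p=iK+k$, $0\le i<m$, $0\le k<K$ and $y\in C_{\epsilon_i}$. With a new output symbol $\vdash$, define

$$g_j(\sigma)={\vdash}R_0\cdots R_j,\qquad
g_j(y,p)=\begin{cases}y^{(p+j)}&\text{if }k+j<K,\\ \pi_i(y)^{(p+j)}&\text{otherwise.}\end{cases}$$

Each $g_j$ is a prefix homomorphism. Indeed, different values of $p$ give different tags, and for fixed $p$ the images are the tagged words of a prefix code.

Since $s\in C_1$, the pair $(s,0)$ is a letter, and $g_j(s,0)=R_j$. Let $f_j$ equal $g_j$, except that

$$f_j(s,0)=R_jR_{j+1}\cdots R_{K-1}.$$

Lengthening an image preserves the prefix property. Property 1 holds because the tags $p+j$, for $0\le j<K$, are distinct.

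Let $T$ be the least positive multiple of $mK$ with $u_{T/K}=s$, or $T=\infty$ if there is none. By Lemma 1, $T$ is finite exactly when $M$ halts. For $r\ge1$, split $u_{\lfloor r/K\rfloor}$ into blocks of $C_{\epsilon_i}$, where $i=\lfloor r/K\rfloor\bmod m$. Let $W_r$ be the word obtained by replacing each block $y$ with the letter $(y,\,r\bmod mK)$. By the definitions,

$$g_j(W_r)=R_{r+j}.$$

The only configuration that contains the block $s$ is $s$ itself. So $(s,0)$ does not occur in $W_r$ for $1\le r<T$, while $W_T=(s,0)$ if $T$ is finite. Therefore

$$f_j(\sigma W_1\cdots W_r)={\vdash}R_0\cdots R_{r+j}\qquad(0\le r<T).\tag{3}$$

Put $z=\sigma W_1\cdots W_T$, an infinite word if $T=\infty$. For finite $T$ we have $R_{T+j}=R_j$ when $j<K$. Hence $f_j(z)={\vdash}R_0\cdots R_{T+K-1}$ for every $j$, which is property 2.

For property 3, let $j<j'$, and extend $g_j$ in the same way as $f_j$. Suppose that $v=z'v'$, where $z'$ is a nonempty finite proper prefix of $z$. Let $c$ be the next letter of $z$, and say that it lies in $W_r$. Then $f_j(z')g_j(c)$ is a prefix of ${\vdash}R_0\cdots R_{r+j}$. By (3) and $j<j'$, this in turn is a prefix of $f_{j'}(\sigma W_1\cdots W_{r-1})$, and hence of $f_{j'}(v)=f_j(v)$.

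Thus $f_j(v')$ begins with $g_j(c)$. In particular $v'$ has a first letter $c'$, and $f_j(v')$ also begins with $g_j(c')$. Since $g_j$ is a prefix homomorphism, $c'=c$. By induction, starting from $z'=\sigma$, every finite prefix of $z$ is a prefix of $v$. So $z$ is finite and $M$ halts. □

Now fix $b$, put $K=2^b$, and identify the strings $x\in\{0,1\}^b$ with the numbers $0,\dots,K-1$. A *node* is a binary string $\nu$ of length less than $b$, and its *children* are $\nu0$ and $\nu1$. We say that $x$ is *below* $\mu$ if $\mu$ is a prefix of $x$.

**Lemma 3:** *Given a machine $M_\nu$ for every node, one can compute a complete training sequence $E$ of two examples over $\Gamma=\{0,1\}$, such that $V(E)$ consists of $K$ distinct prefix homomorphisms $h_x$. Moreover, there is a word $z_\nu$ for each halting $M_\nu$, computable from the machines, such that for $x\neq x'$ we have $h_x(v)=h_{x'}(v)$ if and only if $v$ is a product of*

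- *inputs of $E$, and*
- *words $z_\nu$ for which $x$ and $x'$ are below the same child of $\nu$.*

*The inputs of $E$ and the words $z_\nu$ all begin with different letters.*

**Proof:** We first use a large output alphabet. Apply Lemma 2 to each $M_\nu$, with disjoint input alphabets $\Sigma_\nu$, to obtain $f^\nu_j$, $\sigma_\nu$ and, if $M_\nu$ halts, $z_\nu$. For $c\in\Sigma_\nu$, let $h_x(c)$ be $f^\nu_x(c)$ with every symbol labelled by $(\nu,\mu)$. Here $\mu$ is the child of $\nu$ that $x$ is below, if there is one, and $\mu=x$ otherwise. Thus $x\ne x'$ receive the same label at $\nu$ exactly when they are below the same child of $\nu$.

Let $c_1,\dots,c_N$ be the letters of all the $\Sigma_\nu$. Add input letters $\#,F,B$ and output symbols $\#,@_0,\dots,@_K$. Put $h_x(\#)=\#$ and

$$\rho=(\#c_1\#c_2\cdots\#c_N)^2\#,\qquad
w=@_0\,h_0(\rho)\,@_1\,h_1(\rho)\cdots@_{K-1}\,h_{K-1}(\rho)\,@_K.$$

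Let $h_x(F)$ be the prefix of $w$ that ends with $@_x$, and $h_x(B)$ the suffix that begins with $@_{x+1}$. Each $h_x$ is a prefix homomorphism, and is consistent with

$$E=\big((\#,\#),\ (F\rho B,\,w)\big).$$

Conversely, let $g$ be any homomorphism consistent with $E$. Each $c_i$ occurs twice in $\rho$, while each $@_x$ occurs once in $w$. So $g(\rho)$ contains no $@_x$, and lies inside some $h_x(\rho)$. The word $g(\rho)$ has at least $2N+1$ symbols $\#$. The word $h_x(\rho)$ has exactly $2N+1$, including its first and last symbols. The separators must therefore line up, and $g=h_x$.

Next we determine where $h_x$ and $h_{x'}$ agree, for $x<x'$. They agree on all the listed words. Conversely, let them agree on $v\neq\wedge$. It suffices to show that $v$ begins with a listed word, for we can then cancel it and use induction. The two images of the first letter of $v$ begin with the same symbol. This excludes $B$ and, by property 1, all letters of $\Sigma_\nu$ other than $\sigma_\nu$. Three cases remain.

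- The first letter is $\#$. This is a listed word.
- It is $\sigma_\nu$. Then the labels at $\nu$ coincide, and by property 3 $M_\nu$ halts and $v$ begins with $z_\nu$.
- It is $F$. Then $h_x(v)$ begins with $h_{x'}(F)$, which begins with $h_x(F\rho)@_{x+1}$. By the prefix property $v$ begins with $F\rho$. The next letter is $B$, since no other image under $h_x$ begins with $@_{x+1}$.

Finally, encode the $i$th output symbol by $01^i0$, for $i\geq1$. This preserves the prefix property and the sets on which homomorphisms agree. It creates no new consistent homomorphism, for the following reason. The code of $\#$ can occur in an encoded word only as the code of a symbol. In $F\rho B$ every other letter is delimited by $\#$'s or by an end of the word. So its image is an encoded word, and the argument above applies. □

**Proof of Theorem 2:** (a) Given $M$, take $M_\nu=M$ at every node. If $M$ does not halt, then by Lemma 3 each word receives either the same answer from all the $h_x$, or $K$ different answers. One error reveals the target, and $\mathrm{opt}(E)=1$.

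If $M$ halts, the teacher starts at the root. At node $\nu$ it presents $z_\nu$, on which the two children give two different answers, and it moves to a child that refutes the guess. This forces $b$ errors. A student that chooses the most frequent answer among the remaining candidates at least halves their number with each error. So $\mathrm{opt}(E)=b$, and distinguishing the two cases would solve the halting problem.

(b) For a program $e$, let $M_\nu$ be a machine that writes $(b,\nu)$ on its tape and then simulates $e$ on this input. Let $E(e,b)$ be the sequence given by Lemma 3. It is computable from $e$ and $b$ without running $e$. By Kleene's recursion theorem, there is a program $e$ that acts as follows on $(b,\nu)$.

> Set $H=E(e,b)$ and $\mu=\wedge$. While $\mu\neq\nu$, do the following. If $\mu$ is not a prefix of $\nu$, run forever. Otherwise compute $z_\mu$ and the guess of $\mathcal A$ on $z_\mu$ after $H$. Choose the first child of $\mu$ whose answer on $z_\mu$ differs from the guess. Append that example to $H$, and replace $\mu$ by that child. When $\mu=\nu$, halt.

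The successive values $\nu_0=\wedge,\nu_1,\dots$ of $\mu$ do not depend on $\nu$, which only determines when the loop is left. We show by induction that $\nu_0,\dots,\nu_b$ are all defined. Suppose that $\nu_i$ is defined and $i<b$. Then $e$ halts on $(b,\nu_i)$, so the computation of $z_{\nu_i}$ terminates. The history at that point is consistent with every $h_x$ with $x$ below $\nu_i$, so $\mathcal A$ returns a guess. This defines $\nu_{i+1}$.

Put $x^*=\nu_b$ and $E=E(e,b)$. The machine $M_\nu$ halts exactly when $\nu$ is a proper prefix of $x^*$. With target $h_{x^*}$, the student $\mathcal A$ errs on each of $z_{\nu_0},\dots,z_{\nu_{b-1}}$.

To bound $\mathrm{opt}(E)$, let $\mu$ be a string that is not a prefix of $x^*$. A node whose machine halts is either a proper prefix of $\mu$ or incomparable with it. In the first case all $x$ below $\mu$ are below the same child of that node. In the second case none is below the node. By Lemma 3, each word therefore receives either one common answer or pairwise different answers from the $h_x$ with $x$ below $\mu$. Once the target is known to be among these, at most one more error is needed.

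Consider the student that follows $h_{x^*}$ until its first error, and then follows any consistent homomorphism. Let the first error occur on $v$, and let $h_x$ be the target. If no other candidate gives the answer $h_x(v)$, the target is known. Otherwise $v$ is a product as in Lemma 3. The factorization is unique, since the possible factors begin with different letters. As $h_{x^*}(v)\ne h_x(v)$, there is a factor $z_\nu$ and a child $\mu$ of $\nu$ such that $x$ is below $\mu$ and $x^*$ is not. By Lemma 3, all remaining candidates are below $\mu$. Hence $\mathrm{opt}(E)\le2$.

It remains to bound $\|E\|$. With constants depending only on $e$, each $M_\nu$ has $O(b)$ states and $O(1)$ tape symbols. Thus $m=O(b)$, the two codes have $O(b^2)$ words, and $|\Sigma_\nu|=O(b^3K)$. Each image in Lemma 2 has at most $2K+1$ symbols. Both $|w|$ and the number of output symbols are therefore $2^{O(b)}$, and so is $\|E\|$. □

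### 3.3 Discussion

Theorem 2 is sharp in three respects. Let the *majority student* choose a most frequent answer among the consistent homomorphisms. This is the standard halving algorithm [11].

**Theorem 3:** *Let $E$ be complete.*

*(a) Over any $\Gamma$, the majority student makes $O(\mathrm{opt}(E)\log\|E\|)$ further errors.*

*(b) If $\mathrm{opt}(E)\le1$, it makes at most $\mathrm{opt}(E)$ further errors.*

*(c) If $|\Gamma|=1$, then $\mathrm{opt}(E)$ and a student attaining it can be computed from $E$.*

**Proof:** (a) Let $L=\|E\|$. There are at most $L$ letters. Each has at most $L^2$ possible images, since an image is a factor of an output of $E$. Present the letters in order to an optimal student. The target is determined by the pairs (letter, image) on which that student errs. So $|V(E)|\le(1+L^3)^{\mathrm{opt}(E)}$, and the majority student errs at most $\log_2|V(E)|$ times.

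(b) The case $\mathrm{opt}(E)=0$ is immediate. Suppose that some word has two answers, each given by at least two members of $V(E)$. Then the teacher can force an error on it, and another on a letter where two survivors differ. So if $\mathrm{opt}(E)=1$ there is no such word, and an error of the majority student leaves one candidate.

(c) A word partitions $V(E)$ according to the answers. Whether a given partition arises is a system of linear equations and disequations in the letter counts, and is decidable. Hence the game can be written down as a finite game and solved. □

Thus the best ratio to the minimum that an algorithm can guarantee is $\Theta(\log\|E\|)$. There is no conflict with Theorem 1, because in Theorem 2 the input alphabet grows with $b$.

### 3.4 A Single Output Letter

For $|\Gamma|=1$ the only obstacle is time. The reduction in [7] shows that it is hard to recognize that no more errors are necessary. We add that an efficient student actually makes $\Omega(n)$ errors in this situation. The proof enumerates the possible corrections, in the spirit of the tradeoffs of Blanc et al. [1].

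The *randomized exponential time hypothesis* states that, for some $\varepsilon>0$, no randomized algorithm decides 3-SAT on $m$ variables in time $O(2^{\varepsilon m})$.

**Theorem 4:** *Under this hypothesis there is a $\delta>0$ with the following property. For every polynomial time student for $\Gamma=\{a\}$, there are arbitrarily large $n$ and complete sequences $E$ with $\mathrm{opt}(E)=0$ after which the student can be forced to make more than $\delta n$ errors.*

**Proof:** By [2], the hypothesis gives a $\gamma>0$ such that time $O(2^{\gamma m})$ does not suffice even for 3-CNF formulas with at most one satisfying assignment. By the sparsification lemma [6], there is a constant $D$ such that any 3-CNF can be rewritten, in time $2^{\gamma m/3}m^{O(1)}$, as a disjunction of at most $2^{\gamma m/3}$ 3-CNFs on the same variables, each with at most $Dm$ clauses. If the original formula has at most one satisfying assignment, so does each of these.

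For such a formula take one letter for each literal and one for each clause, so that $2m\le n\le(2+D)m$. For each variable $y$ take the example $(y\bar y,a)$. For each clause $c=l_1\vee l_2\vee l_3$, with literals repeated if necessary, take $(\bar l_1\bar l_2\bar l_3c,\,aa)$. The consistent homomorphisms correspond one-to-one to the satisfying assignments. So if the formula is satisfiable then $\mathrm{opt}(E)=0$.

Suppose that for all large $n$ the student makes at most $\delta n$ further errors on such sequences. Simulate it, within its time bound, on the $m$ variables. Try every set of at most $\delta(2+D)m$ erroneous rounds and every choice of corrections from $\{\wedge,a\}$. One trial produces the satisfying assignment, if there is one. For small $\delta$, depending only on $\gamma$ and $D$, there are $O(2^{\gamma m/3})$ trials. The total time is $2^{2\gamma m/3}m^{O(1)}$, a contradiction. □

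## 4 Learning Transducers

Morphological rules depend on context, and a lexical distinction may reach the surface only after a few more letters. The student of Theorem 1 can accommodate both.

The *skeleton* of a deterministic transducer is its state graph with the outputs removed. Let $Q$ be its set of states. If $u$ can be read from $q\in Q$, let $f_q(u)$ be the output. We then regard $u{\dashv}$ as readable too, and put $f_q(u{\dashv})=f_q(u){\dashv}$. The teacher presents words readable from the initial state.

A *window* is a word of $\Sigma^{d+1}$, or a word $u{\dashv}$ with $|u|\le d$. There are $J=1+n+\dots+n^{d+1}$ windows. The transducer has *delay $d$* if $f_q(\alpha)$ and $f_q(\alpha')$ are incomparable whenever $\alpha,\alpha'$ are windows readable from $q$ that begin with different symbols.

Prefix homomorphisms have delay 0. An injective homomorphism whose images form a code with deciphering delay $d$ (see [10]) has delay $d$. For $d>0$, transitions may have empty output.

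**Theorem 5:** *For fixed $d$, transducers of delay $d$ with a given skeleton can be learned in polynomial time within $1+|Q|\big(n+\binom J2\big)$ errors.*

**Proof:** We adapt the proof of Theorem 1. There is one unknown for the output length of each transition. There is also an unknown

$$\lambda_{q,\alpha,\alpha'}=\mathrm{lcp}(f_q(\alpha),f_q(\alpha'))$$

for each state and each unordered pair of windows as above. A key is a triple $(q,\alpha,\alpha')$, or $*$, whose state is the initial one. A template for $\tau=(q,\alpha,\alpha')$ is a word $u\in\Sigma^*{\dashv}$, readable from $q$ and beginning with $\alpha$, together with $f_q(u)$ without its first $\lambda_\tau$ symbols.

In step 2 write $r=pr'$ and $u=pu'$, where $r'$ and $u'$ begin with different symbols. Let $\beta$ and $\beta'$ be the unique windows with which they begin. Let $q$ be the state of $\tau$, and $q'$ the state reached from it by $p$. Take

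$$\ell=|f_q(p)|+\lambda_{q',\beta,\beta'}-\lambda_\tau .$$

Since the skeleton is given, this is a known linear form in the unknowns. The next key is $(q',\beta,\beta')$ and the next remainder is $r'$.

If $\tau=(q,\alpha,\alpha')$, then both $r$ and $u$ begin with $\alpha$. As $r\ne u$, the window $\alpha$ does not contain $\dashv$, and it is a prefix of $p$. So $p\neq\wedge$ and $\lambda_\tau\le|f_q(p)|$. Since $f_{q'}(\beta)$ and $f_{q'}(\beta')$ are incomparable, (2) holds again.

Correctness, termination and the existence of templates now follow as before. Each failure supplies an independent equation, together with templates for $(q',\beta,\beta')$ and $(q',\beta',\beta)$. Counting the unknowns gives the bound. □

Suppose that the output on a letter depends only on that letter and the $k$ letters before it. Then the skeleton that remembers the last $k$ letters always serves. For fixed $k$ and $d$, such rules can therefore be learned in polynomial time with polynomially many errors, given no other information.

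In general some knowledge of the skeleton is needed. The transducers in the cryptographic hardness argument of [7, Section 4] copy each letter and replace a final marker by $+$ or $-$, so they have delay 0.

## 5 Conclusions

For prefix homomorphisms, no algorithm stays within a constant factor of the minimum number of errors, yet $O(n^2)$ errors suffice in polynomial time. Bounded delay, together with local context or a known skeleton, is a restriction that makes learning tractable over every output alphabet.

We have not decided whether arbitrary homomorphisms can be learned with a number of errors that depends on $n$ alone. It would also be interesting to know whether all injective homomorphisms can be learned in polynomial time, and whether the bound of Theorem 1 can be made linear.
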